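# Monotone convex bandits: optimal regret when decisions cannot be taken back

Claude

*Autonomous unpublished manuscript*

## Abstract

Wages, discounts and eligibility limits are easy to raise and hard to lower. A learner who tunes them by experiment may therefore pay for an overshoot until the end of the horizon. We study convex bandits in which the decision for each of $N$ groups can only increase, subject to envy-freeness constraints between groups. Salem, Gupta and Kamble obtained $\tilde O(\sqrt T)$ regret for smooth costs that satisfy the Polyak–Łojasiewicz inequality. They left general smooth convex costs open, both with exact feedback for $N>1$ and with noisy feedback for any $N$. We settle both cases. With exact feedback the minimax regret is $\Theta(N)$, independent of the horizon. With noisy feedback it is $NT^{2/3}$, up to a factor $(\log T)^{1/3}$. One algorithm attains both rates. It applies to every convex sublattice of decisions, and it has the optimal exponent for every smoothness class between Lipschitz and smooth. For fixed $N$, it also changes its decision nearly as seldom as its regret allows.

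## 1 Introduction

Decisions about people are judged against the decisions that came before them. A customer objects to paying more than yesterday's customer, and a new hire objects to earning less than the last one. An organization that wants to avoid such complaints may move its decisions in only one direction (Gupta and Kamble, 2021). It still has to learn which decisions are best.

Standard methods for convex bandits are unsuited to this task. They locate a minimum by sampling on both sides of it, and attain $\tilde O(\sqrt T)$ regret (Agarwal et al., 2011). A monotone learner can neither return from the far side of the minimum nor improve a measurement at a point it has left.

Most earlier work concerns a single decision variable. For Lipschitz unimodal costs the optimal regret is $\tilde\Theta(T^{3/4})$ (Jia et al., 2021; Chen, 2021). To our recollection, Jia et al. also obtain the exponent $5/7$ for twice differentiable unimodal costs. Parametric families are treated by Jia et al. (2022).

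The closest work is that of Salem et al. (2021), who introduced the problem with several groups under the name *envy-freeness at the time of decision*. They show that monotonicity costs only logarithmic factors when the costs are smooth, convex and satisfy the Polyak–Łojasiewicz (PL) inequality. That inequality says that a small slope implies a nearly optimal value, so the learner may stop once the slope is hard to detect. A general convex cost can instead descend gently over a long distance. Their summary table marks two cases without the PL inequality as open:

| Costs | Feedback | Salem et al. | This paper |
|---|---|---|---|
| smooth, convex | exact | $\tilde O(1)$ for $N=1$; open for $N>1$ | $\Theta(N)$ |
| smooth, convex | noisy | open | $\tilde\Theta(NT^{2/3})$ |

Here we fill in these entries. Our algorithm keeps a convex model of the costs whose slopes are only ever revised downward. On a lattice, this makes the model's minimizer move upward. The learner travels halfway to the minimizer at each update, which leaves behind measurements at every scale it will later need. Apart from an accuracy term, all regret can then be charged to the distance travelled, and a monotone path is short.

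### 1.1 Convex bandits with several groups

In each round $t=1,\dots,T$ the learner chooses $X_t$ from a known set $K\subseteq[0,1]^N$. For each group $i$ it observes
$$Y_t(i)=f_i(X_t(i))+\xi_t(i).$$
The total cost is $F(x)=\sum_i f_i(x(i))$. With $x^*$ a minimizer of $F$ on $K$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(F(X_t)-F(x^*)\big).$$

**Assumption 1.** Given $X_t$ and the past, each $\xi_t(i)$ is $\sigma$-subgaussian: its conditional moment generating function is at most $e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Exact feedback is the case $\sigma=0$.

**Assumption 2.** Each $f_i$ belongs to $\mathcal F_p$, where $p\in[1,2]$. The class $\mathcal F_1$ consists of the convex 1-Lipschitz functions on $[0,1]$. For $p>1$, $\mathcal F_p$ consists of its differentiable members with $|f'(x)-f'(y)|\le|x-y|^{p-1}$.

Smooth costs are the case $p=2$, and other Lipschitz and smoothness constants are handled by rescaling. Some bound on the slope is needed, since otherwise the first round alone can have arbitrarily large regret. The learner knows $T$, $\sigma$ and $p$.

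### 1.2 Monotone policies

A policy is *monotone* if it always satisfies $X_t\in K$ and $X_1\le X_2\le\dots\le X_T$ coordinatewise. A *change* is a round with $X_{t+1}\ne X_t$.

**Assumption 3.** $K$ is closed and convex, contains $0$, and is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$.

Envy-freeness at the time of decision is exactly monotonicity in a polytope
$$K=\{x\in[0,1]^N:\ x(i)\ge x(j)-s(i,j)\ \text{ for all } i,j\},\qquad s(i,j)\ge0. \tag{1}$$
These polytopes satisfy Assumption 3. So do sets defined by ratio constraints $x(i)\ge c_{ij}x(j)$ with $c_{ij}\ge 0$.

### 1.3 Confidence bounds

The algorithm has one parameter, a resolution $h\in(0,1]$. Set
$$\varepsilon=h^p,\qquad \beta=h^{p-2},\qquad n=\max\{1,\lceil16\sigma^2\varepsilon^{-2}\log(2T)\rceil\}.$$
Thus $\beta\ge1$ and $\beta h^2=\varepsilon$.

Each $f_i$ has a convex 1-Lipschitz approximation $\tilde f_i$ with a $\beta$-Lipschitz derivative, such that
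$$f_i\le\tilde f_i\le f_i+\varepsilon/2. \tag{2}$$
We use $\tilde f_i$ only in the analysis. Treating a Hölder function as an inexactly evaluated smooth one is a familiar device in first-order optimization (Devolder et al., 2014).

Play proceeds in stages of $n$ rounds. Stage $k$ repeats one decision $x_k$ and records the average feedback $v_k$. Let $\mathcal E_i$ be the event that
$$|v_k(i)-\tilde f_i(x_k(i))|\le\varepsilon\quad\text{for every stage }k.$$
Then
$$\mathbb P(\mathcal E_i^c)\le 1/(2T). \tag{3}$$
Both (2) and (3) are verified in Supplement A.

### 1.4 Certified decisions

We establish near-optimality through approximate subgradients.

**Definition 1.** A point $y\in K$ is *certified with errors* $\eta_1,\dots,\eta_N$ if some $\gamma\in\mathbb R^N$ satisfies:

1. $\langle\gamma,x-y\rangle\ge0$ for all $x\in K$;
2. $\tilde f_i(y(i))-\tilde f_i(u)\le\gamma(i)\,(y(i)-u)+\eta_i$ for all $i$ and all $u\in[0,1]$.

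Taking $u=x^*(i)$, summing over $i$ and using (2) gives
$$F(y)-F(x^*)\le\sum_i(\eta_i+\varepsilon/2). \tag{4}$$

Condition 2 has two sides. For $u<y(i)$ it limits overshoot, which is permanent, so we keep the error at $O(\varepsilon)$ in every stage. For $u>y(i)$ it limits undershoot, which can be repaired, so we allow larger errors provided that their sum over stages is bounded.

## 2 Monotone bandits with few changes

### 2.1 Slopes from past decisions

Fix a coordinate and omit its index. Its decisions so far are $0=x_0=x_1\le x_2\le\dots\le x_k$. By convexity, each earlier measurement gives a lower confidence bound on the current slope. We take the best of these bounds, clipped to $[-1,1]$:
$$a_k=\min\Big\{1,\ \max\Big(\{-1\}\cup\Big\{\frac{v_k-v_j-2\varepsilon}{x_k-x_j}:\ 1\le j<k,\ x_j<x_k\Big\}\Big)\Big\}. \tag{5}$$
Estimating slopes from lagged decisions is also central to Salem et al. (2021). Formula (5) uses all lags at once, so it detects a slow rise as well as a sharp one.

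A lower bound on the slope encourages the learner to advance, and we must limit how far it is extrapolated. Define
$$\rho(r)=\frac{24\varepsilon}{r+6\varepsilon},\qquad D_k(y)=\beta(y-x_{k-1})+\rho(x_k)-\rho(y), \tag{6}$$
$$m_k(y)=a_k+\big(2D_k(y)-\beta h\big)_+. \tag{7}$$
The term $\beta(y-x_{k-1})$ accounts for unseen curvature. The $\rho$ terms slow the learner near $0$, where only short secants are available. The subtraction of $\beta h$ lets short moves go unpenalized. Each $m_k$ is continuous and nondecreasing on $[0,1]$.

### 2.2 The halfway algorithm

The model after stage $k$ is the convex, continuously differentiable function
$$M_k(y)=\sum_{i=1}^N\int_0^{y(i)}\mu_{k,i}(u)\,du,\qquad \mu_{k,i}=\min_{1\le j\le k}m_{j,i}. \tag{8}$$

> **Algorithm 1: the halfway algorithm.** Set $x_0=x_1=y_0=0$. For $k=1,2,\dots$, until $T$ rounds have passed:
>
> 1. Play $x_k$ for $n$ rounds and record the averages $v_k$.
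> 2. Form $M_k$ from (5)–(8).
> 3. Find a minimizer $y'$ of $M_k$ on $K$, and set the target $y_k=y'\vee y_{k-1}$.
> 4. If $D_{k,i}(y_k(i))\le\beta h/2$ for every $i$, play $y_k$ in all remaining rounds.
> 5. Otherwise set $x_{k+1}=(x_k+y_k)/2$.

The model slopes decrease with $k$, so the lattice argument of Topkis (1978) shows that $y_k$ also minimizes $M_k$.

Moving only halfway ensures that each step is at least half as long as the previous one. This holds in every coordinate, however the constraints couple them. Hence no coordinate comes to an abrupt halt with only a long, inaccurate secant behind it.

**Theorem 1.** *Under Assumption 3, and for every sequence of observations, Algorithm 1 is monotone and makes at most $23N/h$ changes.*

The constraints therefore hold even when the confidence bounds fail. The proofs of all theorems are in Supplement B.

## 3 Results

### 3.1 Regret of the halfway algorithm

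Let
$$h_T=\max\Big\{T^{-1/2},\ \Big(\frac{\sigma^2\log(2T)}{T}\Big)^{1/(2p+2)}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with any $h\in[h_T,1]$ has*
$$R_T\le600\,NTh^p.$$

If $h_T>1$, always playing $0$ already gives $R_T\le NT\le NTh_T^p$.

### 3.2 Lower bounds

To see where the exponent $2/3$ comes from, take $\sigma=1$ and a smooth cost that descends with slope about $h$. It can turn upward within distance $h$ while its value changes by only $h^2$. Watching for the turn takes about $h^{-4}$ samples in each of $1/h$ intervals, at regret $h$ per sample. Missing the turn costs $Th^2$. The two costs balance at $h=T^{-1/6}$.

Hiding a turning point in one of many intervals follows Jia et al. (2021) and Chen (2021). For smooth costs, the slope of the descent must also be matched to the interval width.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K=[0,1]^N$, and let the noise be independent $\mathcal N(0,\sigma^2)$ with $0\le\sigma^2\le T$. For every monotone policy, possibly randomized, that makes at most $S\le\infty$ changes, there are $f_1,\dots,f_N\in\mathcal F_p$ with*
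$$R_T\ge c\,NT\max\Big\{T^{-1/2},\ \Big(\frac{\sigma^2}{T}\Big)^{1/(2p+2)},\ \frac1{S+1}\Big\}^{p}.$$
*Each $f_i$ has a minimizer in the interior of $[0,1]$. Without the factor $N$, the bound holds for every polytope of the form (1).*

**Corollary 1.** *For $\sigma^2\le T$, the minimax regret under Assumptions 1–3 is of order*
$$N\Big(T^{1-p/2}+\sigma^{p/(p+1)}\,T^{(p+2)/(2p+2)}\Big),$$
*up to a factor $(\log 2T)^{p/(2p+2)}$ on the second term. For smooth convex costs it is $\Theta(N)$ when $\sigma=0$. When $\sigma=1$ it lies between $\Omega(NT^{2/3})$ and $O(NT^{2/3}(\log 2T)^{1/3})$.*

The cube has the form (1), so the corollary also holds when $K$ is restricted to envy-freeness polytopes. At $p=1$ and $\sigma=1$, it extends the known one-dimensional rate $T^{3/4}$ to any number of coupled groups with convex costs.

The theorems also give the tradeoff between regret and changes. For a budget $S\ge23N$, take $h=\max\{h_T,23N/S\}$. For fixed $N$, Theorems 2 and 3 then agree up to the same logarithmic factor. In particular, for smooth costs and $\sigma=1$, regret $\tilde O(T^{2/3})$ requires $\tilde\Omega(T^{1/6})$ changes, and $O(T^{1/6})$ changes suffice.

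### 3.3 Other costs and constraints

Neither separability nor the lattice assumption can simply be dropped.

**Theorem 4.** *Even with exact feedback, every monotone policy has worst-case regret $\Omega(T)$ in each of these settings:*

*(a) $K=[0,1]^2$, and $F$ is one of two fixed smooth convex functions that are not separable.*

*(b) $K\subseteq[0,1]^4$ is a fixed polytope that contains $0$ but is not a sublattice, and $F$ is separable with components in $\mathcal F_2$.*

## 4 Discussion

We have determined the cost of monotonicity for separable convex bandits without a PL inequality. For smooth costs with exact feedback, regret is bounded by a constant per group. With noise, the exponent rises from $1/2$ to $2/3$. An assumption beyond smoothness and convexity is therefore necessary for the $\tilde O(\sqrt T)$ bound of Salem et al.

Two gaps remain in our bounds. The regret bounds for smooth noisy costs differ by $(\log T)^{1/3}$, and the bounds on the number of changes differ by a factor of order $N$, apart from logarithms. The algorithm also uses the horizon, and we do not claim that it adapts to the faster rate available under the PL inequality.

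Theorem 4 excludes arbitrary interactions between groups, but it does not exclude structured ones. Convex submodular costs and shared budget constraints are natural cases to study next.

---

# Supplementary material

## A Algorithm details

**Conventions.** If the horizon interrupts a stage, we complete that stage with fictitious noiseless rounds, so that its target $y_k$ is defined. These rounds do not count toward regret. In the analysis, $x_{k+1}$ denotes $(x_k+y_k)/2$ even when stage $k$ is the last. For each coordinate we write
$$s_k=x_k-x_{k-1},\qquad d_k=D_k(y_k).$$

**Verification of (2).** Extend $f\in\mathcal F_p$ affinely beyond $[0,1]$, using its one-sided derivatives at the endpoints. The extension is convex and 1-Lipschitz. Its right derivative satisfies
$$0\le f'(b)-f'(a)\le2h^{p-1}\qquad\text{whenever }0\le b-a\le2h.$$
Put $\tilde f(x)=\frac1{2h}\int_{-h}^hf(x+t)\,dt$. This function is convex and 1-Lipschitz, with $\tilde f'(x)=(f(x+h)-f(x-h))/(2h)$. By the display above, $\tilde f'$ is $h^{p-2}$-Lipschitz.

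For $0\le t\le h$ we have $0\le f(x+t)+f(x-t)-2f(x)\le2th^{p-1}$. Integrating over $t$ and dividing by $2h$ gives $0\le\tilde f-f\le h^p/2$.

**Verification of (3).** If $\sigma=0$, then $\mathcal E_i$ always holds, by (2). Otherwise, consider a fixed block of $n$ rounds. By Assumption 1 and the Chernoff bound, the average noise in coordinate $i$ exceeds $\varepsilon/2$ in absolute value with probability at most
$$2\exp\big(-n\varepsilon^2/(8\sigma^2)\big)\le1/(2T^2).$$
There are at most $T$ blocks. A union bound and (2) give (3).

## B Proofs of Theorems

### B.1 The path of the algorithm

**Lemma B1.** *For every sequence of observations:*

*(i) $y_k$ minimizes $M_k$ on $K$. Also $x_k\in K$ and $x_k\le x_{k+1}\le y_k$.*

*(ii) In each coordinate, $x_k-x_{j-1}\le3(x_k-x_j)$ for $1\le j<k$.*

*(iii) In each coordinate, $d_k\ge y_k-x_k\ge0$ and $\sum_kd_k\le11\beta$.*

*Proof.* (i) For $k=1$ we have $y_1=y'$, a minimizer. For $k\ge2$, let $y=y_{k-1}$, which minimizes $M_{k-1}$ by induction. Both $y\vee y'$ and $y\wedge y'$ lie in $K$. Since $\mu_{k,i}\le\mu_{k-1,i}$,
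$$
\begin{aligned}
M_k(y\vee y')-M_k(y')&=\sum_{i:\,y(i)>y'(i)}\int_{y'(i)}^{y(i)}\mu_{k,i}\\
&\le\sum_{i:\,y(i)>y'(i)}\int_{y'(i)}^{y(i)}\mu_{k-1,i}
=M_{k-1}(y)-M_{k-1}(y\wedge y')\le0 .
\end{aligned}
$$
So $y_k$ is a minimizer.

The targets are nondecreasing by construction, and $x_1=0\le y_1$. Induction gives $x_k\le x_{k+1}\le y_k$. Convexity of $K$ gives $x_k\in K$.

(ii) For $j\ge1$ we have $y_{j-1}-x_j=s_j$, both sides being zero when $j=1$. Therefore
$$2s_{j+1}=y_j-x_j\ge y_{j-1}-x_j=s_j .$$
For $j<k$ this gives $s_j\le2s_{j+1}\le2(x_k-x_j)$, which is the claim.

(iii) The first statement holds because $\beta\ge1$ and $\rho$ is decreasing. For the sum, note that $y_k-x_{k-1}=2s_{k+1}+s_k$. Since $\rho$ is convex and $x_{k+1}$ is the midpoint of $x_k$ and $y_k$,
$$\rho(x_k)-\rho(y_k)\le2\big(\rho(x_k)-\rho(x_{k+1})\big).$$
The steps sum to at most 1, and $\rho(0)=4$. Hence $\sum_kd_k\le3\beta+8\le11\beta$. ∎

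**Proof of Theorem 1.** Lemma B1(i) gives monotonicity, including for the final move to $y_k$.

A stage that fails the test in step 4 has $\sum_id_k(i)>\beta h/2$. By Lemma B1(iii), there are at most $22N/h$ such stages. Each is followed by at most one change, and step 4 adds at most one more. The total is at most $23N/h$. ∎

### B.2 The regret bound

The next lemma controls both sides of the certificate.

**Lemma B2.** *Fix a coordinate $i$, write $g=\tilde f_i$, and suppose that $\mathcal E_i$ holds. For every stage $k$ and every $y\in[x_k,1]$:*

*(i) $a_k\le g'(y)$;*

*(ii) $g(y)-g(u)\le m_k(y)(y-u)+37\varepsilon$ for all $u\in[0,y]$.*

*Proof.* For $0\le r\le x\le 1$, define the backward secant slope
$$Q(x,r)=\int_0^1g'(x-tr)\,dt,\qquad\text{so that}\quad g(x)-g(x-r)=rQ(x,r).$$
It lies in $[-1,1]$, is nonincreasing in $r$, and is $\beta$-Lipschitz in $x$.

Put $r_j=x_k-x_j$. On $\mathcal E_i$, whenever $r_j>0$,
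$$Q(x_k,r_j)-\frac{4\varepsilon}{r_j}\le\frac{v_k-v_j-2\varepsilon}{r_j}\le Q(x_k,r_j)\le g'(x_k).$$
Since $-1\le g'(x_k)\le g'(y)$, this proves (i). It also shows that the clipping at $1$ in (5) is inactive, so
$$Q(x_k,r_j)\le a_k+4\varepsilon/r_j\qquad\text{whenever } r_j>0. \tag{9}$$

*Step 1: secants ending at $x_k$.* Suppose first that $s_k<r\le x_k$. Since $r_{k-1}=s_k$ and $r_1=x_k$, some $j\in\{2,\dots,k-1\}$ has $r_j<r\le r_{j-1}$. Lemma B1(ii) gives $r_j\ge r/3$. By (9),
$$Q(x_k,r)\le Q(x_k,r_j)\le a_k+12\varepsilon/r\qquad(s_k<r\le x_k). \tag{10}$$

Suppose instead that $0<r\le s_k$. Smoothness and (9) with $j=k-1$ give
$$Q(x_k,r)\le g'(x_k)\le Q(x_k,s_k)+\beta s_k\le a_k+\beta s_k+4\varepsilon/r .$$

In all cases, including $r=0$, we also have $Q(x_k,r)\le a_k+2$. The mediant inequality, applied to $12\varepsilon/(6\varepsilon)$ and $12\varepsilon/r$, gives $\min\{2,12\varepsilon/r\}\le\rho(r)$. Therefore
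$$Q(x_k,r)\le a_k+\beta s_k+\rho(r)\qquad(0\le r\le x_k). \tag{11}$$

*Step 2: secants ending at $y$.* Let $0\le r\le y$ and $r'=\min\{r,x_k\}$. Since $\rho$ is decreasing,
$$\rho(r')\le\rho(r)+\rho(x_k)-\rho(y).$$
Combining this with (11),
$$Q(y,r)\le Q(y,r')\le Q(x_k,r')+\beta(y-x_k)\le a_k+D_k(y)+\rho(r).$$
Multiply by $r=y-u$ and use $r\rho(r)\le24\varepsilon$. For all $u\in[0,y]$,
$$g(y)-g(u)\le\big(a_k+D_k(y)\big)(y-u)+24\varepsilon. \tag{12}$$

*Step 3: passing to $m_k$.* If $D_k(y)\ge\beta h$, then $m_k(y)\ge a_k+D_k(y)$, and (12) proves (ii).

Suppose $D_k(y)<\beta h$. Then (6) implies $y-x_{k-1}<h$. For $u\in[x_{k-1},y]$, inequality (12) and $\beta h^2=\varepsilon$ give
$$g(y)-g(u)\le a_k(y-u)+25\varepsilon. \tag{13}$$
For $u<x_{k-1}$, inequality (10) gives $g(x_k)-g(u)\le a_k(x_k-u)+12\varepsilon$. Adding (13), applied with $x_k$ in place of $u$, yields
$$g(y)-g(u)\le a_k(y-u)+37\varepsilon.$$
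Since $m_k(y)\ge a_k$, (ii) follows. ∎

**Proof of Theorem 2.** Fix a stage $k$. Let $\gamma=\nabla M_k(y_k)$ and $e_k(i)=(2d_k(i)-\beta h)_+$. We show that $\gamma$ certifies $y_k$ with errors
$$\eta_i=37\varepsilon+e_k(i)+2\cdot\mathbf 1[\mathcal E_i^c]. \tag{14}$$

Condition 1 of Definition 1 holds because $y_k$ minimizes $M_k$ on the convex set $K$. For condition 2, fix a coordinate, omit its index, and write $g=\tilde f_i$. Then
$$\gamma=\min_{j\le k}m_j(y_k)\le m_k(y_k)=a_k+e_k .$$
There are three cases.

- *$\mathcal E_i$ holds and $u\le y_k$.* We have $\gamma=m_j(y_k)$ for some $j\le k$, and $y_k\ge x_j$. Lemma B2(ii) at stage $j$ gives $g(y_k)-g(u)\le\gamma(y_k-u)+37\varepsilon$.
- *$\mathcal E_i$ holds and $u>y_k$.* Lemma B2(i) gives $\gamma\le g'(y_k)+e_k$. By convexity, $g(y_k)-g(u)\le g'(y_k)(y_k-u)\le\gamma(y_k-u)+e_k$.
- *$\mathcal E_i$ fails.* The clipping in (5) gives $-1\le\gamma\le1+e_k$. Since $g$ is 1-Lipschitz, $g(y_k)-g(u)\le\gamma(y_k-u)+2+e_k$.

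This establishes (14).

Now $F(x_k)-F(y_k)\le\sum_id_k(i)$ by Lemma B1(iii), and $e_k(i)\le2d_k(i)$. By (4), each round of stage $k$ has regret at most
$$\sum_i\big(3d_k(i)+37.5\,\varepsilon+2\cdot\mathbf 1[\mathcal E_i^c]\big).$$
If the algorithm commits to $y_k$ in step 4, then every $e_k(i)$ is zero. Each later round therefore satisfies the same bound without the term $3d_k(i)$.

Sum over rounds, take expectations, and apply Lemma B1(iii) and (3):
$$R_T\le N\big(33\beta n+37.5\,\varepsilon T+1\big).$$
Because $h\ge h_T$, both $1$ and $\sigma^2h^{-2p}\log(2T)$ are at most $Th^2$. Hence $n\le17Th^2$ and $\beta n\le17Th^p$. Also $1\le Th^2\le Th^p$. Thus
$$R_T\le(561+37.5+1)\,NTh^p\le600\,NTh^p.\qquad∎$$

### B.3 The lower bounds

**Proof of Theorem 3.** We first bound the Bayes regret for $N=1$. Put
$$h_*=\max\Big\{T^{-1/2},\ \Big(\frac{\sigma^2}{T}\Big)^{1/(2p+2)},\ \frac1{32(S+1)}\Big\}\le1,\qquad J=\Big\lceil\frac1{4h_*}\Big\rceil,\qquad h=\frac1{8J}.$$
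Then $h_*/10\le h\le h_*/2$ and $h\le1/8$.

*The instances.* For $\theta\in[1/4,3/4]$ let
$$f_\theta(x)=-\tfrac12h^{p-1}x+\tfrac1p(x-\theta)_+^p .$$
This function lies in $\mathcal F_p$ and has its minimizer in $[\theta,\theta+h]\subset(0,1)$.

Let $\theta_0=3/4$. For $j=1,\dots,J$, let $\theta_j=1/4+2h(j-1)$ and $I_j=(\theta_j,\theta_j+2h]$. These intervals partition $(1/4,1/2]$. The prior gives mass $1/2$ to $\theta_0$ and mass $1/(2J)$ to each other $\theta_j$. Write $\mathbb P_j$, $\mathbb E_j$ and $R^{(j)}$ for probability, expectation and regret under $f_{\theta_j}$.

Since $3/2\le2^p/p\le2$ on $[1,2]$, we have three facts.

- (F1) Under $f_{\theta_0}$, any $x\le1/2$ has regret at least $h^{p-1}/8$.
- (F2) Under $f_{\theta_j}$ with $j\ge1$, any $x>\theta_j+2h$ has regret at least $f_{\theta_j}(\theta_j+2h)-f_{\theta_j}(\theta_j)\ge h^p/2$.
- (F3) The functions $f_{\theta_0}$ and $f_{\theta_j}$ agree on $[0,\theta_j]$ and differ by at most $2h^p$ on $I_j$.

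*A policy with small regret must move quickly.* If $R^{(0)}\ge Th^p/128$, the Bayes regret is at least $Th^p/256$. Suppose instead that $R^{(0)}<Th^p/128$.

Let $L$ count the rounds with $X_t\le1/2$, and let $L_j$ count those with $X_t\in I_j$. By (F1),
$$\sum_j\mathbb E_0L_j\le\mathbb E_0L\le Th/16. \tag{15}$$
Let $A_j$ be the event that more than $T/2$ rounds have $X_t>\theta_j+2h$. Markov's inequality gives
$$\mathbb P_0(A_j)\ge\mathbb P_0(L<T/2)\ge3/4.$$

*Moving quickly misses the turn.* Stop the history when the first decision above $\theta_j+2h$ is chosen, before its feedback arrives. If there is no such decision, stop at the horizon. By monotonicity, the stopped history determines whether $A_j$ occurs. Let $\delta_j$ be the total variation distance between its laws under $\mathbb P_0$ and $\mathbb P_j$.

Couple the two runs using the same noise and internal randomness. By (F3), their stopped histories agree unless $I_j$ is visited. Hence
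$$\delta_j\le\mathbb P_0(L_j\ge1)\le\mathbb E_0L_j. \tag{16}$$
If $\sigma>0$, the chain rule and (F3) bound the relative entropy of the stopped laws by $2h^{2p}\,\mathbb E_0L_j/\sigma^2$. Pinsker's inequality then gives
$$\delta_j\le h^p\sqrt{\mathbb E_0L_j}\,/\sigma. \tag{17}$$

We claim that $\delta_j\le1/4$ for at least half of the indices $j$. By (15) and $1/J=8h$, at least half of them have $\mathbb E_0L_j\le Th^2$. Consider which term defines $h_*$.

- If $h_*=T^{-1/2}$, then for those indices (16) gives $\delta_j\le Th^2\le1/4$.
- If $h_*=(\sigma^2/T)^{1/(2p+2)}$, then for those indices (17) gives $\delta_j\le h^{p+1}\sqrt T/\sigma\le2^{-(p+1)}\le1/4$.
- If $h_*=1/(32(S+1))$, we use instead that the policy visits at most $S+1$ intervals. At least half of the indices then have $\mathbb P_0(L_j\ge1)\le2(S+1)/J=16h(S+1)\le1/4$, and (16) applies.

For each index with $\delta_j\le1/4$ we have $\mathbb P_j(A_j)\ge1/2$. By (F2), $R^{(j)}\ge Th^p/8$. These indices have total prior mass at least $1/4$, so the Bayes regret is at least $Th^p/32$.

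In either case, the Bayes regret is at least $Th^p/256\ge Th_*^p/25600$.

*Several groups.* On the cube, draw $f_1,\dots,f_N$ independently from this prior. The regret is the sum of the coordinate regrets. Coordinate $i$ of the policy is itself a randomized one-dimensional monotone policy with at most $S$ changes, because the other costs and their noise can be treated as internal randomness. The Bayes regret is therefore at least $NTh_*^p/25600$, and some instance attains this value.

For a general polytope (1), draw $f_1$ from the prior and set the other costs to zero. The polytope contains every constant vector in $[0,1]^N$, so the minimum of $F$ on $K$ equals the minimum of $f_1$ on $[0,1]$. The one-dimensional bound applies. ∎

**Proof of Theorem 4.** (a) Write a decision as $(u,v)$, and let
$$G_1(u,v)=-u-v+4(u+2v-1)_+^2,\qquad G_2(u,v)=G_1(v,u).$$
Both functions are smooth and convex. Both have minimum at most $-1$, since $G_1(1,0)=-1$. With $q=u+2v-1$,
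$$G_1(u,v)=-1+v-q+4q_+^2\ge-1+v-\tfrac1{16}.$$
So a decision with $v\ge1/4$ has regret at least $3/16$ under $G_1$. Likewise, a decision with $u\ge1/4$ has regret at least $3/16$ under $G_2$. On $[0,1/4)^2$ the two functions agree, and every decision has regret at least $1/2$ under both.

Run the policy on both functions with the same randomness. The runs coincide up to and including the first decision outside $[0,1/4)^2$, if there is one. That decision has a coordinate of at least $1/4$, and this coordinate never decreases in either run. In every round, then, the two regrets sum to at least $3/16$. One of the two functions has $R_T\ge3T/32$.

(b) Let
$$K=\Big\{\Big(u,\ v,\ \frac{u+2v}3,\ \frac{2u+v}3\Big):\ u,v\in[0,1]\Big\}.$$
Put $\ell(z)=-z/72$ and $\phi(z)=(3z-1)_+^2/18$. Both belong to $\mathcal F_2$. On $K$, the separable costs with components $(\ell,\ell,\phi,0)$ and $(\ell,\ell,0,\phi)$ equal $G_1/72$ and $G_2/72$.

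While $u,v<1/4$, all four observed values agree between the two instances. The argument of part (a) gives $R_T\ge T/768$ for one of them. ∎
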